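# ESTIMATION IN A TWO-COMPONENT MIXTURE WHOSE CONCENTRATIONS ARE KNOWN UP TO THEIR ORDER

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** A sample is drawn from a mixture of two unknown, separated components, and the concentration function is Hölder of order $\beta\in(0,1]$. We determine how closely an estimated shape of this function can reproduce the weighted empirical distribution function built from the true shape. If the Hölder constant is large enough and the separation constant small enough, the minimax rate is $N^{-2\beta}$ for $\beta\le1/4$ and $N^{-4\beta/(4\beta+1)}$ for $\beta\ge1/4$. The lower bound persists when the unordered list of concentrations is known and comes from a regular quantile function. If the list is known and asymmetric and $\beta>1/4$, then every bounded additive statistic that depends uniformly continuously on the concentrations can be recovered with error $o_P(N^{-1/2})$. The threshold $1/4$ is sharp.

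2020 *Mathematics Subject Classification.* Primary 62G20; Secondary 62G05, 62C20.

*Key words and phrases.* Varying concentrations, shape of the concentration function, minimax lower bound, rearrangement.

## 1. INTRODUCTION

In a finite mixture, each observation comes from one of several populations, and the population is not recorded. If the probabilities of the populations change along the sample, one speaks of a mixture with varying concentrations. For two components the model is
$$\mathsf P\{\xi_j\in A\}=w(t_j)G(A)+(1-w(t_j))H(A),\qquad t_j=j/N .$$
When $w$ is known, estimators of $G$ and $H$ are available in [11, 12]. When $w$ is unknown as well, only its shape $u$ is identifiable without further assumptions, such as the tail restrictions of [9]. The shape is the function $w$ centered and scaled to unit norm, and it is determined up to sign.

Projection estimators of the shape go back to Maiboroda [10]. Pohyl'ko [13] studied their histogram version for shapes that are Hölder of order $\beta$. The best almost sure $L_2$ rate obtained there is $N^{-\beta/(4\beta+2)}$, up to a logarithm. As noted in [13], the paper [10] also estimates the components, provided that the distribution of the concentration function is known.

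This suggests asking how well an estimated shape can do the work of the true one, and how much the distribution of $w$ helps. With known concentrations, the basic statistic is the empirical distribution function with weights $u(t_j)$. We measure the error of a shape estimator by the change it causes in this statistic. The square of this loss is the quadratic form that defines the estimator in [13]. Under the conditions of Section 2, the minimax rate is
$$\rho_N=\max\{N^{-2\beta},\,N^{-4\beta/(4\beta+1)}\}.$$
The upper bound uses no knowledge of the distribution of $w$. The lower bound holds even if the numbers $w(t_1),\dots,w(t_N)$, taken from a regular quantile function, are given and only their order is hidden. For $\beta=1$ the optimal rate is $N^{-4/5}$. The bound of [13] implies $N^{-1/6}$ up to a logarithm, and we show that no nonrandom number of bins takes that estimator beyond $N^{-2/3}$.

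For $\beta>1/4$ the rate $\rho_N$ is faster than $N^{-1/2}$. In this range we prove that an asymmetric unordered list can replace the concentrations, to first order, in all bounded averages $N^{-1}\sum_j\psi(w(t_j),\xi_j)$ with $\psi$ uniformly continuous in its first argument. For $\beta\le1/4$ this fails.

Both exponents in $\rho_N$ are familiar from quadratic functionals [2, 4] and from variance estimation on a grid [14]. The priors used there change the distribution of the values of the unknown function, so they do not apply when the list is known. Our main task is to construct indistinguishable Hölder rearrangements of one fixed list. Random signs are used as in nonparametric testing [8]. The near independence of a shuffled sample is studied in general in [7]; we need only the inequality of [5].

The upper bounds combine known devices: deletion of diagonal terms [2], a leading eigenvector as a separating direction [1], and control variates. Estimators designed to be substituted into functionals are discussed in [3]. The closest recent work known to us is [6]. There, diagonal deletion gives component density estimators from grouped samples with the same rate as for known weights. We study the distance to the known-weight statistic itself.

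## 2. THE SETTING OF THE PROBLEM AND BOUNDS FOR THE RATE OF CONVERGENCE

Let $\xi_1,\dots,\xi_N$ be independent random vectors in $\mathbb R^d$ with
$$\mathsf P\{\xi_j<x\}=w_jG(x)+(1-w_j)H(x),\qquad w_j=w(t_j)\in[0,1].\tag{1}$$
We identify functions on the grid with vectors and put $\langle f,f'\rangle_N=N^{-1}\sum_jf_jf_j'$, with norm $\|\cdot\|_N$. Fix a probability measure $\pi$ on $\mathbb R^d$. The subscript $\pi$ refers to $L_2(\pi)$. Let
$$b=\langle w,1\rangle_N,\quad s=\|w-b\|_N,\quad u=\frac{w-b}{s},\quad G_1=bG+(1-b)H,\quad G_2=s(G-H).$$
Then the right-hand side of (1) equals $G_1(x)+u_jG_2(x)$. We normalize the shape on the grid, since the values of $w$ between the nodes do not affect the data. The normalization by integrals in [13] changes $u$ by $O(N^{-\beta})$.

Fix $\beta\in(0,1]$ and $L,\delta>0$. Let $\mathcal P_N$ be the class of triples $(w,G,H)$ such that
$$|w_i-w_j|\le L|t_i-t_j|^\beta\ \text{ for all } i,j,\qquad \|G_2\|_\pi\ge\delta .\tag{2}$$
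In this class $s\ge\delta$, so $|u_j|\le1/\delta$ and $u$ has Hölder constant $L/\delta$. Positive constants $c,C$ may depend on the fixed parameters of a statement, but not on $N$ or on the triple. The symbols $O_P$ and $o_P$ are uniform over the class under consideration.

Put $X_j(x)=\mathbb 1\{\xi_j<x\}$ and
$$S(f)=\frac1N\sum_{j=1}^Nf_jX_j,\qquad \|f\|_\xi=\|S(f)\|_\pi\le\|f\|_N .$$
If $w$ is known, then $S(u)$ is an unbiased estimator of $G_2$. The least squares estimators of $G$ and $H$ are then $S(1)+(1-b)s^{-1}S(u)$ and $S(1)-bs^{-1}S(u)$. The estimator of [13] maximizes $\|f\|_\xi$ over centered step functions with $\|f\|_N=1$.

To construct our estimator, for $2\le k\le N$ split $\{1,\dots,N\}$ into blocks of consecutive indices with sizes between $k$ and $2k$. Let $A_k$ be the matrix whose $(i,j)$ entry is $1/(|I|-1)$ if $i\ne j$ lie in the same block $I$, and is zero otherwise. It is symmetric and doubly stochastic. Subtracting $1/N$ from every entry gives a matrix $A_k^\circ$ of norm at most one. Let $B_k$ be the operator in $L_2(\pi)$ with kernel
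$$B_k(x,y)=\langle X(x),A_k^\circ X(y)\rangle_N ,$$
and let $\lambda_k\le1$ be its largest eigenvalue. We use two block sizes,
$$n=\max\{2,\lceil N^{(4\beta-1)/(4\beta+1)}\rceil\},\qquad m=\lceil N^{2\beta/(2\beta+1)}\rceil .$$
Let $g$ be a unit eigenvector of $B_m$ for $\lambda_m$, put $Y_j=\langle X_j,g\rangle_\pi$, and define
$$\hat u=\frac{\sqrt{\lambda_n}}{\lambda_m}\,A_m^\circ Y .\tag{3}$$
If $\lambda_n\le0$ or $\lambda_m\le0$, put $\hat u=0$. Thus the long blocks give the direction of $\hat u$, and the short blocks correct its length.

Write $r_N=N^{-\beta/(2\beta+1)}$ and $\omega_k=(k/N)^\beta$. The definitions give
$$\omega_n^2+(Nn)^{-1/2}+N^{-1/2}(\omega_n+r_N)\le C\rho_N,\qquad \omega_m+m^{-1/2}\le Cr_N .\tag{4}$$

**Theorem 2.1.** *For every triple in $\mathcal P_N$ there is a random sign $\sigma$ such that*
$$\mathsf E\|u-\sigma\hat u\|_\xi\le C\rho_N,\qquad \mathsf E\min\{1,\|u-\sigma\hat u\|_N\}\le Cr_N .$$

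Given a quantile function $Q\colon[0,1]\to[0,1]$, put $v_j=Q(j/N)$. Let $\mathcal P_N^Q$ consist of the triples in $\mathcal P_N$ for which $w$ is a rearrangement of $v$. We call $Q$ *regular* if
$$Q\in C^2[0,1],\qquad Q'(z)\ge q\min\{z,1-z\}\quad\text{for some }q>0 .\tag{5}$$
Examples are $z$, $\sin^2(\pi z/2)$, and $z^2$. The last one is the quantile function of $4(t-\frac12)^2$, the concentration simulated in [13].

For a bounded Borel function $\psi$ on $[0,1]\times\mathbb R^d$ put
$$\Psi(\psi)=\frac1N\sum_{j=1}^N\psi(w_j,\xi_j).$$

**Theorem 2.2.** *Let $Q$ be regular. There are $L_0,\delta_0,c>0$, depending only on $Q$ and $\beta$, such that for $L\ge L_0$, $\delta\le\delta_0$, and all large $N$,*
$$\inf\ \sup_{\mathcal P_N^Q}\ \mathsf P\{\text{error}\ge c\rho_N\}\ge\tfrac13 .$$
*The infimum is over all estimators, which may depend on $Q$, and the error is any one of the following:*

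1. *$\min_{\sigma=\pm1}\|S(u)-\sigma\tilde S\|_\pi$; in particular, $\min_{\sigma=\pm1}\|u-\sigma\tilde u\|_\xi$;*
2. *$|\Psi(\psi)-\tilde\Psi|$, where $\psi(w,x)=w\,\mathbb 1\{x=y_1\}$ for a suitable point $y_1$;*
3. *$\min_{\sigma=\pm1}\|G_2-\sigma\tilde G_2\|_\pi$ or $\|G-\tilde G\|_\pi$, provided that $\beta<1/4$.*

To remove the ambiguity of sign, we use the asymmetry condition
$$\|u+u'\|_N\ge\delta\quad\text{for every rearrangement }u'\text{ of }u .\tag{6}$$
It depends only on the unordered list of concentrations. For a regular $Q$, the rearrangement inequality shows that (6) holds for small $\delta$ and large $N$ whenever $Q(z)+Q(1-z)$ is not constant.

**Theorem 2.3.** *Consider the triples in $\mathcal P_N$ that satisfy (6). In each of the following cases there is a statistic $\hat\Psi$ with the stated accuracy, computed from the sample and the unordered list $\{w_1,\dots,w_N\}$.*

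1. *If $\psi$ is a polynomial in $w$ whose coefficients are bounded Borel functions of $x$, then $\hat\Psi-\Psi(\psi)=O_P(\rho_N)$.*
2. *If $\beta>1/4$ and $\psi$ is bounded, Borel, and continuous in $w$ uniformly in $x$, then $\hat\Psi-\Psi(\psi)=o_P(N^{-1/2})$.*

The proofs rest on four lemmas. The first two serve the upper bounds.

**Lemma 2.1.** *Let $\tau_k=\langle u,A_ku\rangle_N$, and let $R_k$ be the Hilbert–Schmidt norm of $B_k-\tau_kS(u)\otimes S(u)$. Then*
$$0\le1-\tau_k\le C\omega_k^2,\qquad \mathsf ER_k^2\le CN^{-1}(k^{-1}+\omega_k^2).$$

*Proof.* The first claim follows from the identity $1-\tau_k=(2N)^{-1}\sum_{i,j}(A_k)_{ij}(u_i-u_j)^2$.

Write $X_j=G_1+u_jG_2+e_j$, where the $e_j$ are independent, centered, and bounded by one. Put $f=A_ku-\tau_ku$. Since $\tau_ku$ is the projection of $A_ku$ onto $u$, we have $\|f\|_N\le\|A_ku-u\|_N\le C\omega_k$. Since $A_k^\circ1=0$ and $A_k^\circ u=A_ku$, the kernel of $B_k-\tau_kS(u)\otimes S(u)$ equals
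$$\begin{aligned}&G_2(x)\langle f,e(y)\rangle_N+G_2(y)\langle f,e(x)\rangle_N+\langle e(x),A_ke(y)\rangle_N\\&\qquad-\langle1,e(x)\rangle_N\langle1,e(y)\rangle_N-\tau_k\langle u,e(x)\rangle_N\langle u,e(y)\rangle_N .\end{aligned}$$
The first two terms have second moments at most $C\omega_k^2/N$. The diagonal of $A_k$ vanishes, so the third has second moment at most $2N^{-2}\sum_{i,j}(A_k)_{ij}^2\le C/(Nk)$. The last two have second moments at most $C/N^2$, by the Cauchy–Schwarz inequality and the fourth moment bound for independent sums. Integration in $x$ and $y$ finishes the proof. $\square$

Fix $p\ge1$ and use the blocks corresponding to $k=\max\{n,p\}$. For bounded Borel functions $\varphi_1,\dots,\varphi_p$ define
$$U(\varphi_1,\dots,\varphi_p)=\sum_I\frac{|I|}{N}\ \operatorname*{ave}_{j_1,\dots,j_p}\ \prod_{i=1}^p\varphi_i(\xi_{j_i}),$$
where the average is over ordered tuples of distinct indices in the block $I$. The form $U$ is symmetric and multilinear, and $|U|\le\prod_i\sup|\varphi_i|$.

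**Lemma 2.2.** *Let $|\varphi_i|\le1$, $f^i_j=\mathsf E\varphi_i(\xi_j)$, and $e^i_j=\varphi_i(\xi_j)-f^i_j$. Then, with products of vectors taken coordinatewise,*
$$U(\varphi_1,\dots,\varphi_p)=\Big\langle1,\prod_if^i\Big\rangle_N+\sum_i\Big\langle e^i,\prod_{i'\ne i}f^{i'}\Big\rangle_N+R,\qquad \mathsf ER^2\le C_p\,\rho_N^2 .$$

*Proof.* By (1) and (2), each $f^i$ varies by at most $C\omega_n$ on a block. Substitute $f^i_j+e^i_j$ for $\varphi_i(\xi_j)$ and expand the product.

Consider first the term without factors $e$. On a block, write each $f^i$ as its mean plus a deviation. Every index $j_i$ is uniformly distributed on the block, so the terms linear in the deviations average to zero. The same is true for the block average of $\prod_if_j^i$. Both averages therefore equal the product of the means plus $O(\omega_n^2)$.

The term with the single factor $e^i$ has the form $\langle e^i,f\rangle_N$, where $f$ is nonrandom and $f_j=\prod_{i'\ne i}f_j^{i'}+O(\omega_n)$. Its remainder has second moment $O(\omega_n^2/N)$.

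A term with two or more factors $e$ is centered. Two tuples give uncorrelated products unless their factors $e$ carry the same set of indices. This happens for a fraction $O(|I|^{-2})$ of the pairs of tuples in $I$. The blocks are independent, so the variance of the term is at most $\sum_IC/N^2\le C/(Nn)$. It remains to apply (4). $\square$

For the lower bounds, let $Q$ be regular and let $b$ be the mean of $v$. For $w\in[0,1]^N$ and $\theta\in[\frac18,\frac14]$, let $P_{w,\theta}$ be the law of independent Bernoulli variables $Z_1,\dots,Z_N$ with success probabilities
$$p_j=\tfrac12+\theta(w_j-b)\in[\tfrac14,\tfrac34].\tag{7}$$
By Pinsker's inequality, the total variation distance between two such laws is at most $C\big(\sum_j(p_j-p_j')^2\big)^{1/2}$. A rearrangement of $v$ is called *admissible* if it satisfies the first condition in (2) with $L=L_0$. The constant $L_0=L_0(Q,\beta)$ is determined by the next two proofs.

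**Lemma 2.3.** *Let $\beta<1/4$. There are a number $\eta\asymp N^{-2\beta}$ and random admissible rearrangements $W,W'$ such that*
$$\operatorname{TV}\big(\mathsf EP_{W,(1-\eta)/4},\ \mathsf EP_{W',1/4}\big)\to0 .$$

*Proof.* Put $K=\lfloor N^{1-\beta}\rfloor$, $k=\lfloor K/2\rfloor$, and $\eta=qk^2/(2N^2)$. Split the indices into consecutive blocks $I_1,\dots,I_M$ with sizes between $K$ and $2K$. Let $j_i$ be the last index of $I_i$, and put
$$D_0=0,\qquad D_i=\eta\sum_{j\le j_i}(b-v_j).$$
Since $v$ increases and takes values in $[0,1]$, we have $0\le D_i\le\eta\min\{j_i,N-j_i\}$.

Let $i<M$ and $j_i-k<j\le j_i$. Exchanging $v_j$ with $v_{j+k}$ moves the amount $v_{j+k}-v_j$ from the sum over $I_{i+1}$ to the sum over $I_i$. As $\min\{j_i,N-j_i\}\ge2k$, condition (5) gives
$$\frac{qk}{2N^2}\min\{j_i,N-j_i\}\le v_{j+k}-v_j\le\frac{Ck}{N}.$$
The $k$ available exchanges can thus move at least $D_i$ in total. Hence some of them move $D_i+O(K/N)$.

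Perform these exchanges at every boundary. Different boundaries involve disjoint indices, so we obtain a rearrangement $v'$. The sum over $I_i$ has changed by $D_i-D_{i-1}+O(K/N)$. The block means therefore satisfy
$$\bar v_i'-b=(1-\eta)(\bar v_i-b)+O(1/N).\tag{8}$$

Obtain $W$ from $v$, and $W'$ from $v'$, by independent uniform permutations inside the blocks. No value has moved by more than $3K$ places, so $W_j$ and $W_j'$ are within $CN^{-\beta}$ of $v_j$. Since $Q$ is Lipschitz and distinct nodes are at least $1/N$ apart, both vectors are admissible.

We use Ehm's inequality [5]. The total variation distance between a sum of $\ell$ independent Bernoulli variables with parameters $p_j$ and the binomial law with parameters $\ell$ and $\bar p=\ell^{-1}\sum p_j$ is at most
$$\frac{\sum_j(p_j-\bar p)^2}{(\ell+1)\,\bar p(1-\bar p)} .$$
Under either mixture the blocks are independent. The $Z_j$ within a block are exchangeable, so their joint law is uniform given their sum. Consequently their distance from an independent sample with parameter $\bar p$ equals the distance between the sums, which is $O(N^{-2\beta})$.

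There are $O(N^\beta)$ blocks, so each mixture is within $O(N^{-\beta})$ of a product law. By (8), the parameters of the two product laws differ by $O(1/N)$. Their distance is thus $O(N^{-1/2})$. $\square$

**Lemma 2.4.** *Let $1/4\le\beta\le1$. For large $N$ there are an admissible rearrangement $w^0$ and a random admissible rearrangement $W$ such that*
$$\|W-w^0\|_N^2\ge c\rho_N\ \text{ surely},\qquad \operatorname{TV}\big(P_{w^0,1/4},\ \mathsf EP_{W,1/4}\big)\le\tfrac14 .$$

*Proof.* Let $\Lambda(t)=2\operatorname{dist}(t,\mathbb Z)$. The function $Q(\Lambda(t))$ rises and then falls on $[0,1]$, and it takes equal values at $t$ and $1-t$. We perturb its argument and then exchange pieces of the two branches at random.

*Step 1: the perturbation.* Let $h_0=N^{-2/(4\beta+1)}$ and $\kappa\in(0,1)$. In this proof the constants $C$ do not depend on $\kappa$, and $N$ is large depending on $\kappa$. We define a period $h$, an amplitude $a$, and a function $\gamma$ on $[0,\frac12]$ in two cases.

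(a) If $\beta\le1/2$, put
$$h=2\lceil Nh_0\rceil/N,\qquad a=\kappa h^\beta,\qquad \gamma(t)=a\Lambda(2t)\Lambda(t/h).$$

(b) If $\beta>1/2$, put
$$1/h=2\lceil1/(\kappa h_0)\rceil,\qquad k=\lceil h^{\beta-1}\rceil,\qquad a=(k+\tfrac12)h,\qquad \gamma(t)=a\Lambda(t/h).$$

Extend $\gamma$ by $\gamma(1-t)=\gamma(t)$. In both cases $0\le\gamma\le a\le3h^\beta$, and $\gamma$ has Lipschitz constant $Ca/h$. It vanishes at $\frac12$ and at the multiples of $h$ in $[0,\frac12]$. Since $N^2h_0^{4\beta+1}=1$ and $h_0^{2\beta}=\rho_N$,
$$Nh\ge2,\qquad Na^4\le N^2ha^4\le C\kappa,\qquad a^2\ge c(\kappa)\rho_N .\tag{9}$$

*Step 2: equidistribution.* Put $x_j=\Lambda(t_j+\gamma(t_j))$. Identifying the index $0$ with $N$, we have $x_{N-j}=\Lambda(t_j-\gamma(t_j))$. We claim that
$$\Delta:=\sup_{0\le z\le1}\Big|\frac{\#\{j:x_j\le z\}}{N}-z\Big|\le C\min\{N^{-\beta},\sqrt{\kappa/N}\}.\tag{10}$$

In case (a), consider the nodes $0<t_j<\frac12$ with a fixed residue of $j$ modulo the integer $Nh$. They form a progression with step $h$, on which $\Lambda(t_j/h)$ has a constant value $\ell$. The maps $t\mapsto t\pm a\ell\Lambda(2t)$ are increasing bijections of $[0,\frac12]$. The preimages of $z/2$ under them are $z/2\mp a\ell\Lambda(z)+O(a^2)$.

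Hence the number of the corresponding points $x_j$ and $x_{N-j}$ not exceeding $z$ is $(z+O(a^2))/h+O(1)$. Summing over the $Nh$ residues gives $\Delta\le C(a^2+h)$. Now (10) follows from (9), since $h\le4N^{-2/3}$ and $\beta\le1/2$.

In case (b), view $t\mapsto t+\gamma(t)$ as a map of the circle $\mathbb R/\mathbb Z$. It sends the first half of $[ih,(i+1)h]$ linearly onto $[ih,(i+k+1)h]$. It sends the second half linearly onto $[(i+1)h,(i+k+1)h]$. Each of these two families of arcs covers the circle evenly, so the map preserves Lebesgue measure.

Every point has $O(k)$ preimages. Thus $\{t:\Lambda(t+\gamma(t))\le z\}$ has measure $z$ and consists of $O(k)$ arcs. It follows that $\Delta\le Ck/N\le CN^{-\beta}$, which proves (10) because $\beta>1/2$.

By (9) and (10), in both cases $\Delta=o(a)$.

*Step 3: the rearrangements.* Arrange $v$ in the same order as the numbers $x_j$, breaking ties arbitrarily, and call the result $w^+$. A point $x_j$ of rank $i$ is within $\Delta$ of $i/N$, so $w_j^+=Q(x_j)+O(\Delta)$. Similarly, arrange $v$ in the order of the numbers $\Lambda(t_j)$. This gives an admissible $w^0$ with $w^0_j=Q(\Lambda(t_j))+O(1/N)$.

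Let $J_i=\{j:(i-1)h\le\min(t_j,1-t_j)<ih\}$. There are $O(1/h)$ such sets. Each has $O(Nh)$ elements and is invariant under $j\mapsto N-j$. Take independent symmetric signs $\varepsilon_i$. For $j\in J_i$ put $W_j=w_j^+$ if $\varepsilon_i=1$, and $W_j=w_{N-j}^+$ otherwise. Then $W$ is exactly a rearrangement of $v$, and
$$W_j=Q\big(\Lambda(t_j+\varepsilon_i\gamma(t_j))\big)+O(\Delta),\qquad j\in J_i .\tag{11}$$

The signs change only at zeros of $\gamma$. The increment of the signed perturbation between $t$ and $t'$ is therefore at most $Ca\min\{1,|t-t'|/h\}\le C|t-t'|^\beta$. Together with $\Delta\le CN^{-\beta}$, this shows that $W$ is admissible.

At least $cN$ nodes in $[\frac18,\frac38]$ satisfy $\Lambda(t_j/h)\ge\frac12$, and at these nodes $\gamma(t_j)\ge a/4$. By (5) and (11), $|W_j-w^0_j|\ge ca$ there. Hence $\|W-w^0\|_N^2\ge ca^2$.

*Step 4: the distance between the laws.* Write $W_j=\bar w_j+\varepsilon_i\tilde w_j$ for $j\in J_i$, where
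$$\bar w_j=\tfrac12(w_j^++w^+_{N-j}),\qquad \tilde w_j=\tfrac12(w_j^+-w^+_{N-j})=O(a).$$
The function $Q\circ\Lambda$ is $C^2$ between consecutive points of $\frac12\mathbb Z$. If no such point lies strictly between $t_j-\gamma(t_j)$ and $t_j+\gamma(t_j)$, Taylor's formula gives $\bar w_j-w_j^0=O(a^2+\Delta+1/N)$.

In case (a) this covers all nodes. In case (b) there are $O(Na)$ exceptional nodes, where the difference is $O(a)$, and $Na^3\to0$ because $\beta>1/2$. Thus $\sum_j(\bar w_j-w_j^0)^2\le C\kappa$, and
$$\operatorname{TV}(P_{w^0,1/4},P_{\bar w,1/4})\le C\sqrt\kappa .$$

Let $\bar p_j$ be the success probabilities under $P_{\bar w,1/4}$, and let $\varepsilon'$ be an independent copy of $\varepsilon$. Then
$$\begin{aligned}1+\chi^2\big(\mathsf EP_{W,1/4}\,\|\,P_{\bar w,1/4}\big)&=\mathsf E\prod_i\prod_{j\in J_i}\Big(1+\frac{\varepsilon_i\varepsilon_i'\tilde w_j^2}{16\bar p_j(1-\bar p_j)}\Big)\\&\le\prod_i\cosh\Big(\sum_{j\in J_i}\tilde w_j^2\Big)\le\exp(CN^2ha^4)\le e^{C\kappa}.\end{aligned}$$
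For a sufficiently small fixed $\kappa$, the two total variation distances add up to at most $1/4$. By (9), this completes the proof. $\square$

*Proof of Theorem 2.1.* By (3), either $\hat u=0$ or $S(\hat u)=\sqrt{\lambda_n}\,\lambda_m^{-1}B_mg=\sqrt{\lambda_n}\,g$. Both losses are therefore bounded by $2$. We may assume that $N$ is so large that $\tau_n,\tau_m\ge\frac12$.

Write $S=S(u)$ and $R=R_n+R_m$. Lemma 2.1 and (4) give $\mathsf ER^2\le C\rho_N^2$. Also $\mathsf E\|S-G_2\|_\pi^2\le1/N$. Hence the event
$$\|S\|_\pi\ge\delta/2,\qquad R\le\delta^2/16$$
fails with probability at most $C\rho_N$. We work on this event.

Weyl's inequality gives $\big|\lambda_k-\tau_k\|S\|_\pi^2\big|\le R$ for $k=n,m$. In particular, $\lambda_k\ge\delta^2/16$. The equation $\lambda_mg=B_mg$ shows that the component of $g$ orthogonal to $S$ has norm at most $R/\lambda_m$. With $\sigma$ the sign of $\langle g,S\rangle_\pi$, we obtain
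$$\big\|\sigma g-S/\|S\|_\pi\big\|_\pi\le CR,\qquad \big|\sqrt{\lambda_n}-\|S\|_\pi\big|\le C(R+\omega_n^2).$$
Thus $\|u-\sigma\hat u\|_\xi\le C(R+\omega_n^2)$, which proves the first bound.

For the second bound, use the notation $e_j$ from the proof of Lemma 2.1 to write
$$\sigma\hat u=\frac{\sqrt{\lambda_n}}{\lambda_m}\langle G_2,\sigma g\rangle_\pi\,A_mu+\frac{\sqrt{\lambda_n}}{\lambda_m}A_m^\circ\big(\langle e_j,\sigma g\rangle_\pi\big)_{j\le N}.\tag{12}$$
The coefficient of $A_mu$ is $1+O(R+\omega_n^2+\omega_m^2+\|S-G_2\|_\pi)$, and $\max_j|(A_mu)_j-u_j|\le C\omega_m$. The squared norm of the last term is at most $CN^{-1}\sum_j\|(A_me)_j\|_\pi^2$, whose expectation is at most $C/m$. Now apply (4). $\square$

*Proof of Theorem 2.2.* Choose $y_1$ with large negative coordinates and $y_0$ with large positive ones, so that $\Gamma=\mathbb 1\{y_1<\cdot\}-\mathbb 1\{y_0<\cdot\}$ satisfies $\|\Gamma\|_\pi\ge\frac12$. Let $G$ and $H$ be concentrated on $\{y_0,y_1\}$, with masses $\frac12+\theta(1-b)$ and $\frac12-\theta b$ at $y_1$, respectively. Then the variables $Z_j=\mathbb 1\{\xi_j=y_1\}$ have the law $P_{w,\theta}$, and
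$$G_2=\theta s\Gamma,\qquad S(u)=s^{-1}T\,\Gamma,\qquad T:=\langle w-b,Z\rangle_N .$$
The numbers $s$ and $1-b$ are the same for all rearrangements and stay away from zero. Hence admissible rearrangements give triples in $\mathcal P_N^Q$ if $\delta_0$ is small.

We have $T=\theta s^2+O_P(N^{-1/2})$, so $T>0$ with probability tending to one. In case 1, the statistic $s\|\tilde S\|_\pi/\|\Gamma\|_\pi$ estimates $|T|$ with an error no larger than that of $\tilde S$. In case 2, $T=\Psi(\psi)-b\langle1,Z\rangle_N$. In both cases it suffices to bound from below the error of an arbitrary estimator $\tilde T$ of $T$.

Let $\beta<1/4$, and take the two priors of Lemma 2.3. Under them, $T$ lies within $O_P(N^{-1/2})=o_P(\eta)$ of two constants that differ by $\eta s^2/4$. Test between the priors by choosing the constant nearer to $\tilde T$. Outside an event of vanishing probability, this test errs only if $|\tilde T-T|\ge\eta s^2/10$. The two error probabilities of any test add up to at least $1-o(1)$. So this inequality has probability at least $\frac12-o(1)$ for some triple.

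The same argument proves case 3. There the target is nonrandom under each prior, and its two values are at least $c\eta$ apart, even up to sign in the case of $G_2$.

Let $\beta\ge1/4$. Take $\theta=\frac14$ and the hypotheses of Lemma 2.4. The variable $T^0=\langle w^0-b,Z\rangle_N$ is a statistic, and it equals $T$ when $w=w^0$. Suppose instead that $w$ is a value of $W$, and put $f=w-w^0$. Both vectors are rearrangements of $v$, so $\langle f,1\rangle_N=0$ and $\langle f,w\rangle_N=\frac12\|f\|_N^2$. Therefore
$$\mathsf E(T-T^0)=\tfrac18\|f\|_N^2,\qquad \operatorname{Var}(T-T^0)\le\|f\|_N^2/N .$$
Since $N\rho_N\to\infty$, there is $c_1>0$ such that $T-T^0\ge2c_1\rho_N$ with probability tending to one, uniformly in these $w$.

Reject $w^0$ when $\tilde T-T^0\ge c_1\rho_N$. Outside an event of vanishing probability, this test errs only if $|\tilde T-T|\ge c_1\rho_N$. Its two error probabilities add up to at least $3/4$. Thus the last inequality has probability at least $\frac38-o(1)$ for some triple. $\square$

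*Proof of Theorem 2.3.* The list determines $b$, $s$, the moments $\mu_k=\langle1,u^k\rangle_N$, and the set of rearrangements of $u$. Choose the sign $\hat\sigma$ for which $\hat\sigma\hat u$ is nearer to this set. By (6), $\hat\sigma=\sigma$ whenever $\|u-\sigma\hat u\|_N<\delta/2$.

Put $\hat G_1=S(1)$, $\hat G_2=\hat\sigma S(\hat u)$, and $\nu=N^{-1/2}+\rho_N$. Theorem 2.1 gives
$$\|\hat G_1-G_1\|_\pi+\|\hat G_2-G_2\|_\pi=O_P(\nu),\qquad \nu^2\le C\rho_N .\tag{13}$$

*Part 1.* Since $w=b+su$, it suffices to recover $N^{-1}\sum_ju_j^k\varphi(\xi_j)$ for a fixed $k\ge1$, uniformly in $|\varphi|\le1$. Put
$$\zeta(y)=\frac{\langle\mathbb 1\{y<\cdot\}-G_1,\,G_2\rangle_\pi}{\|G_2\|_\pi^2},\qquad \alpha_i=\int\varphi\,dG_i,\quad i=1,2 .$$
Then $|\zeta|\le1/\delta$, $\mathsf E\zeta(\xi_j)=u_j$, and $\mathsf E\varphi(\xi_j)=\alpha_1+\alpha_2u_j$. Write $\zeta^{[k]}$ for the argument $\zeta$ repeated $k$ times, and define
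$$V(\zeta,\alpha)=U(\varphi,\zeta^{[k]})-\alpha_1\big(U(\zeta^{[k]})-\mu_k\big)-\frac{k\alpha_2}{k+1}\big(U(\zeta^{[k+1]})-\mu_{k+1}\big).$$
With $e_j=\zeta(\xi_j)-u_j$, Lemma 2.2 yields
$$\begin{aligned}U(\varphi,\zeta^{[k]})&=\frac1N\sum_ju_j^k\varphi(\xi_j)+k\langle e,\alpha_1u^{k-1}+\alpha_2u^k\rangle_N+O_P(\rho_N),\\U(\zeta^{[p]})&=\mu_p+p\langle e,u^{p-1}\rangle_N+O_P(\rho_N),\qquad p=k,\,k+1 .\end{aligned}$$
The terms containing $e$ cancel in $V$, so
$$V(\zeta,\alpha)=\frac1N\sum_ju_j^k\varphi(\xi_j)+O_P(\rho_N).$$

It remains to replace $\zeta$ and $\alpha$ by estimators. Define $\hat\zeta$ by substituting $\hat G_1,\hat G_2$ into $\zeta$, with $\hat\zeta=0$ if $\hat G_2=0$. By (13), the difference $\chi=\hat\zeta-\zeta$ has the form
$$\chi(y)=\chi_0+\int\mathbb 1\{y<x\}\chi_1(x)\,\pi(dx),\qquad |\chi_0|+\|\chi_1\|_\pi=O_P(\nu).$$
In particular, $\sup|\chi|=O_P(\nu)$.

By Lemma 2.2, the statistics $\hat\alpha_1=U(\varphi)$ and $\hat\alpha_2=U(\varphi,\hat\zeta)$ are within $O_P(\nu)$ of $\alpha_1$ and $\alpha_2$. Also $U(\hat\zeta^{[p]})-\mu_p=O_P(\nu)$. Multilinearity then gives
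$$V(\hat\zeta,\hat\alpha)=V(\zeta,\alpha)+kD(\chi)+O_P(\nu^2),$$
where
$$D(\chi)=U(\varphi,\chi,\zeta^{[k-1]})-\alpha_1U(\chi,\zeta^{[k-1]})-\alpha_2U(\chi,\zeta^{[k]}).$$

If the argument of $D$ is nonrandom and bounded by one, the nonrandom terms in Lemma 2.2 cancel, and $\mathsf ED^2\le C\nu^2$. For the random argument $\chi$, linearity and the Cauchy–Schwarz inequality give
$$|D(\chi)|\le|\chi_0|\,|D(1)|+\|\chi_1\|_\pi\Big(\int D(\mathbb 1\{\cdot<x\})^2\,\pi(dx)\Big)^{1/2}=O_P(\nu^2).$$
Hence the statistic $V(\hat\zeta,\hat\alpha)$ has the required accuracy.

*Part 2.* Let $\psi_K$ be the Bernstein polynomial of $\psi$ of degree $K$ in the variable $w$. Then $\epsilon_K=\sup|\psi-\psi_K|\to0$. Put $F_j(x)=(\psi-\psi_K)(w_j,x)$ and
$$\tilde\psi_K(w,x)=\psi_K(w,x)+\langle F(x),1\rangle_N+\frac{w-b}{s}\langle F(x),u\rangle_N .$$
This is a polynomial in $w$. Its coefficients are determined by the list and are bounded uniformly in $N$.

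For each $x$, the vector $\big((\psi-\tilde\psi_K)(w_j,x)\big)_{j\le N}$ is orthogonal to $1$ and $u$, and its entries are at most $C\epsilon_K$ in absolute value. Since $\xi_j$ has the law $G_1+u_jG_2$, the difference $\Psi(\psi)-\Psi(\tilde\psi_K)$ has mean zero and variance at most $C\epsilon_K^2/N$.

Let $\hat\Psi_K$ be the statistic of Part 1 for $\tilde\psi_K$. Since $\sqrt N\rho_N\to0$ for $\beta>1/4$,
$$\limsup_{N\to\infty}\ \sup\ \mathsf E\min\{1,\sqrt N|\hat\Psi_K-\Psi(\psi)|\}\le C\epsilon_K ,$$
where the supremum is over the class. Letting $K=K_N$ grow slowly enough completes the proof. $\square$

## 3. THE BEHAVIOR OF ESTIMATORS IN TWO EXAMPLES

Example A shows that the histogram estimator cannot reach the rate $\rho_N$. Example B shows that case 3 of Theorem 2.2 needs a condition on $Q$.

**Example A.** Let $u^*$ be the estimator of [13] with a nonrandom number $l\in\{2,\dots,N\}$ of equal bins. *If $L\ge2$, $\delta$ is small enough, and $N$ is large, then for every such $l$*
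$$\sup_{\mathcal P_N}\mathsf E\min_{\sigma=\pm1}\|u-\sigma u^*\|_\xi\ge cN^{-2\beta/(2\beta+1)} .\tag{14}$$

To prove this, take $w(t)=\frac12\big(t+l^{-\beta}\Lambda(lt)\big)$ and the two-point components from the proof of Theorem 2.2. Let $\Pi$ be the projection onto the centered step functions. On the first half of each bin, $w$ is linear with slope at least $l^{1-\beta}$. Hence
$$s\|u-\Pi u\|_N\ge cl^{-\beta}\qquad\text{if } l\le N^{1/(2\beta+1)} .\tag{15}$$
Also $s\ge\frac12(\frac14-l^{-\beta})$ for every $l$. Together with (15), this keeps $s$ away from zero, so the triple belongs to $\mathcal P_N$.

In this model $\|u^*\|_\xi=\|\Gamma\|_\pi\|\Pi Z\|_N$ and $\|u\|_\xi=\|\Gamma\|_\pi|\langle u,Z\rangle_N|$. Since $\operatorname{Var}Z_j=\frac14-\theta^2s^2u_j^2$,
$$\frac{\mathsf E\big(\|u^*\|_\xi^2-\|u\|_\xi^2\big)}{\|\Gamma\|_\pi^2}=\frac{l-1}{4N}-\theta^2s^2\Big(\|u-\Pi u\|_N^2+\frac1N\sum_j\Pi_{jj}u_j^2\Big)+O(1/N).$$
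For at least one of $\theta=\frac18$ and $\theta=\frac14$, the absolute value of the right-hand side is at least
$$c\big(l/N+s^2\|u-\Pi u\|_N^2\big)-C/N .$$
This is at least $cN^{-2\beta/(2\beta+1)}$: use the first term if $l>N^{1/(2\beta+1)}$, and (15) otherwise. Finally, $\big|\|u^*\|_\xi^2-\|u\|_\xi^2\big|\le2\min_\sigma\|u-\sigma u^*\|_\xi$, which gives (14).

**Example B.** Let $\beta<1/4$ and
$$Q(z)=\tfrac12+\tfrac12\operatorname{sgn}(2z-1)\,|2z-1|^\beta .$$
This function is Hölder of order $\beta$ with constant $1$, but it is not regular. *On $\mathcal P_N^Q$, the function $G_2$ can be estimated up to sign with error $O_P(N^{-1/2})$.*

Indeed, with $e_j$ as in Lemma 2.1, the bounded differences inequality and the union bound give $\max_j\|(A_me)_j\|_\pi=O_P(\sqrt{\ln N/m})$. By (12), $\max_j|\sigma\hat u_j-u_j|\le r_N\ln N$ with probability tending to one. Here $b=\frac12+\frac1{2N}$, so the fraction of indices with $|u_j|\le r_N\ln N$ is at most
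$$C(r_N\ln N)^{1/\beta}=CN^{-1/(2\beta+1)}(\ln N)^{1/\beta}=o(N^{-1/2}).$$

Let $f$ and $\hat f$ be the vectors $\operatorname{sgn}u$ and $\operatorname{sgn}\hat u$ after centering. The preceding bounds give $\|S(f)-\sigma S(\hat f)\|_\pi=o_P(N^{-1/2})$. Moreover, $S(f)=\langle1,|u|\rangle_NG_2+O_P(N^{-1/2})$. The factor $\langle1,|u|\rangle_N$ is known and bounded away from zero, so $S(\hat f)/\langle1,|u|\rangle_N$ is the required estimator.

## 4. CONCLUDING REMARKS

For a large enough Hölder constant and a small enough separation constant, $\rho_N$ is the minimax rate for the shape in the seminorm $\|\cdot\|_\xi$. Knowing a regular list of concentrations does not improve it. The estimator (3) attains this rate, while the histogram estimator with a nonrandom number of bins loses a power of $N$ for every $\beta\in(0,1]$.

For regular asymmetric lists in the same classes, all the averages in Theorem 2.3 can be recovered with error $o_P(N^{-1/2})$ if and only if $\beta>1/4$. Above this threshold, any known-concentration estimator that is a smooth function of finitely many such averages has a counterpart that needs only the list and has the same limit law at the scale $N^{-1/2}$. For $\beta<1/4$, the minimax rate for $G$ itself drops to $N^{-2\beta}$. The lower bound is case 3 of Theorem 2.2, and by (13) it is attained by $\hat G_1+(1-b)s^{-1}\hat G_2$.

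Our bounds hold in mean or in probability, uniformly over the class, whereas those of [13] hold almost surely for a fixed model. As in [13], the order $\beta$ is assumed to be known. Example B shows that a level which the concentration function rarely visits can restore the rate $N^{-1/2}$ for $G_2$ below the threshold. We have not determined the rate for a general irregular list.
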